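# GAUSS–RADAU HYBRID METHODS AND THE OPTIMAL EFFICIENCY OF ROOT FINDING WITH SUFFICIENTLY CHEAP DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that approximate a simple zero of a real analytic function from $n$ values of $f$ and $b$ values of $f'$, taken at arbitrary real points and in any sequence. Order of convergence is understood with locally uniform error constants. For an explicit function $\Lambda$ and $b\ge 3n/2$, we construct methods of order at least $\Lambda(2b/n+1)^{n-5}$. When $b/n$ exceeds an absolute constant, we prove that no method has order greater than $\Lambda(2b/n+1)^{n}$. We also obtain the exact supremum of the efficiency index for every sufficiently small relative cost of $f'$. It is approached alternately by methods with Radau nodes and by hybrids of Gauss and Radau steps. The two thresholds are not computed.

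*Mathematics Subject Classification.* 65H05, 65Y20.

*Key words and phrases.* Nonlinear equation, order of convergence, efficiency index, hybrid method, Gauss quadrature.

## 1. Introduction

In many equations $f(x)=0$ the function is much harder to evaluate than its derivative. This happens, for instance, when $f$ is defined by an integral. The Newton method

$$x_{i+1}=x_i-\frac{f(x_i)}{f'(x_i)} \tag{1.1}$$

evaluates both at the same point and has order 2. Brent, Winograd and Wolfe [2] proved that such data cannot give an order above 3, even if all earlier values are kept.

The derivative may, however, be taken elsewhere. McDougall and Wotherspoon [8] studied the method

$$x_i^*=x_i-\frac{f(x_i)}{f'(y_{i-1})},\qquad y_i=\frac{x_i+x_i^*}{2},\qquad x_{i+1}=x_i-\frac{f(x_i)}{f'(y_i)} \tag{1.2}$$

of order $1+\sqrt2$, which goes back to King [6] and Werner [10]. Jain, Bhatta and Jnawali [5] showed that geometric and harmonic means give the same order, and they raised the order by forming a hybrid with the secant method. Their work suggests two questions. Where should the derivative be evaluated? Which combination of steps is the most efficient? We answer both when the derivative is sufficiently cheap.

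By a *method* we mean a deterministic procedure which receives $x_0$, makes a bounded number of evaluations of $f$ or $f'$ at real points, and returns a number $z$. The point and the kind of each evaluation may depend in any way on the earlier answers. Any finite number of steps of an iteration with memory is a method in this sense.

Let $\mathcal F_R$ consist of the real functions with a zero $\alpha$ which are holomorphic and bounded by $R$ in $|t-\alpha|<1/R$ and satisfy $|f'(\alpha)|\ge1/R$. A method *has order* $p$ if, for every $R$, there are $c,\varepsilon_0>0$ such that for $f\in\mathcal F_R$ and $|x_0-\alpha|\le\varepsilon_0$ its evaluation points lie in that disc and

$$|z-\alpha|\le c\,|x_0-\alpha|^p .$$

Orders multiply when methods are composed. Let $P(n,b)$ be the supremum of the orders attainable with at most $n$ values of $f$ and $b$ values of $f'$. If a value of $f$ costs 1 and a value of $f'$ costs $\theta$, a method of order $p$ and maximal cost $C$ has efficiency index $p^{1/C}$. Arithmetic is not counted. Let $E(\theta)$ be the supremum of these indices.

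Kung and Traub [7] conjectured that $n+b$ evaluations give order at most $2^{n+b-1}$, and Colbrook [4] recently proved this. Castro Marín [3] obtained a smaller bound when every derivative point is also a function point. For $n=1$, Brent [1] reached order $2b$, and Meersman [9] showed that this is optimal. Composing Brent's methods gives order $(2b/n)^n$ when $n$ divides $b$. To our knowledge, the true growth of $P(n,b)$ for large $b/n$ has not been determined.

For integers $a\ge4$ put $\lambda(a)=\frac12\big(a+1+\sqrt{(a-1)^2+4}\big)$ and

$$\Lambda(a)=\begin{cases}\lambda(a),& a\text{ odd},\\[1mm] \Big[\tfrac12\big(a^2+2+\sqrt{(a^2+2)^2+8a}\big)\Big]^{1/2},& a\text{ even}.\end{cases} \tag{1.3}$$

Then $a<\Lambda(a)<a+1$. Extend $\log\Lambda$ linearly between consecutive integers.

Our first aim is to construct methods which use on average $(a-1)/2$ derivative values per function value and gain a factor $\Lambda(a)$ in order with each function value. Our second and main aim is to prove that these factors are best possible for large $a$. Precisely, there are absolute constants $\mu_0$ and $\theta_0>0$ such that

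$$\Lambda(2b/n+1)^{n-5}\le P(n,b)\le\Lambda(2b/n+1)^{n}\qquad(b\ge\mu_0n), \tag{1.4}$$

$$E(\theta)=E_*(\theta):=\max_{a=4,5,\dots}\Lambda(a)^{1/(1+\theta(a-1)/2)}\qquad(0<\theta\le\theta_0). \tag{1.5}$$

The successive correction of quadrature nodes in Section 2 is Brent's idea [1]. Here it is adapted so that all earlier data remain useful. Perturbations which preserve the observed data were used in [2], and Wronskians were used to control them in [4].

## 2. The Methods with Gauss and Radau Nodes

Fix $k\ge1$ and a bound $Q$ on the number of evaluations. The method first evaluates $f(x_0)$ and $f'(x_0)$ and sets $\varepsilon=|f(x_0)|$, which is comparable with $|x_0-\alpha|$. It stops if $\varepsilon=0$. In this section $O$ and $o$ refer to $\varepsilon\to0$, uniformly on $\mathcal F_R$, and apply to polynomials coefficientwise.

Among the polynomials of degree at most $4Q$ that fit the data, take the one whose coefficients in powers of $t-x_0$ have the least sum of squares. Its real zero nearest to $x_0$ is the *current estimate* $z$. Call a polynomial of degree at most $4Q$ *null* if it gives zero in every evaluation made so far.

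The Hermite interpolant of $f$ at $\alpha$ and at the evaluation points, the latter taken twice, fits the data and has bounded coefficients. Hence the least-norm polynomial is bounded too, and its derivative at $x_0$ is $f'(\alpha)+o(1)$. Subtracting the two polynomials gives

$$z-\alpha=O(|g(\alpha)|)\quad\text{for a bounded null polynomial } g. \tag{2.1}$$

A step starts from an estimate $z=\alpha+o(h)$, where $h=\varepsilon^s$, and evaluates $f$ at $x=z+h$. Put $T=(t-z)/h$. For $0<w^-\le w$, we say that the data are then in the *state* $(s,w^-,w)$ if the following hold.

- The derivatives of the null polynomials have a basis $e_j=T^j+o(1)$, $j=0,1,\dots$, computed from the data.
- For bounded null $g$, the coefficient of $e_j$ in $g'$ is $O(\varepsilon^{w_j}h^j)$, where $w_j=w^-$ for $j<k$ and $w_j=w$ for $j\ge k$.

The first estimate has error $O(\varepsilon^2)$. For $1<s<2$, the null polynomials $(t-x_0)^2\big((t-z)^{j+1}-h^{j+1}\big)$ show that the first step is in the state $(s,2,2)$.

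Let $Y_1,\dots,Y_i$ be distinct bounded values of $T$, and let $\Pi=\prod(T-Y_j)$. In $T^l\Pi$ replace each $T^j$ by $e_j$, and adjust the coefficients of $e_0,\dots,e_{i-1}$ so that the result is divisible by $\Pi$. This defines $\Pi q_l$, where $q_l=T^l+o(1)$ depends smoothly on the nodes and on the coefficients of the $e_j$. Put

$$\mu_l(\xi)=\int_1^\xi\Pi q_l\,dT .$$

Once $f'$ has been evaluated at these nodes, every bounded null $g$ satisfies

$$g'=\sum_l c_l\,\Pi q_l,\qquad g(z+h\xi)=h\sum_lc_l\,\mu_l(\xi),\qquad c_l=O(\varepsilon^{w_i}h^{i+l}). \tag{2.2}$$

We now define the *Gauss step* ($d=0$) and the *Radau step* ($d=1$), each with $k+d$ nodes. For $i=1,\dots,k$, let $\xi_i$ be the $T$-coordinate of the current estimate. Keep $Y_1,\dots,Y_{i-1}$ fixed, put $Y_{k+1}=\xi_i$ provisionally if $d=1$, and solve

$$\mu_0(\xi_i)=\dots=\mu_{k-i}(\xi_i)=0 \tag{2.3}$$

for $Y_i,\dots,Y_k$. We take the solution near the corresponding Gauss nodes for the weight $T^d$ on $[0,1]$. Then $f'$ is evaluated at $z+hY_i$. If $d=1$, a last value of $f'$ is taken at the current estimate plus $\varepsilon^\sigma$.

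**Lemma 2.1.** *Let the state be $(s,w^-,w)$ and put $u=\min(s,w^-)$. Choose $\sigma$ and $s'$ slightly smaller than*

$$w+(k+1)s\qquad\text{and}\qquad w+u+(2k+d)s,$$

*respectively. Then the step is well defined for small $\varepsilon$, and its final estimate has error $O(\varepsilon^{w+u+(2k+d)s})$. The next step is in the state*

$$\big(s',\ \ w+ks+d\sigma,\ \ w+(k+1)s+d\sigma\big).$$

*Proof.* Let $\xi$ be the coordinate of $\alpha$. By (2.1) and (2.2), $\xi_i-\xi=O(\varepsilon^uh^{i-1})$. The estimate after $k$ nodes has error $O(\varepsilon^wh^{k+1})=o(\varepsilon^\sigma)$.

In the limit $\varepsilon\to0$ the Gauss nodes solve (2.3). There, Gauss quadrature shows that $\partial\mu_l/\partial Y_j$ equals $Y_j^l$ times a nonzero number independent of $l$. The Jacobian of (2.3) is thus a scaled Vandermonde matrix, and the implicit function theorem applies uniformly. In particular, the nodes move by $O(\varepsilon^uh^{i-1})$ after stage $i$. The equation $\mu_l=0$ is last imposed at stage $k-l$, so

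$$\mu_l(\xi)=O(\varepsilon^uh^{k-1-l})\qquad(l<k). \tag{2.4}$$

With (2.2) this gives $g(\alpha)=O(\varepsilon^{w+u}h^{2k+d})$, which is the error bound.

Let $z'$ be the final estimate, put $h'=\varepsilon^{s'}$, and now take the moments $\mu_l$ at the coordinate of $z'+h'$. Their limits are

$$-\int_0^1T^{l+d}\prod_{j\le k}(T-Y_j)\,dT,$$

with the Gauss nodes $Y_j$. This is a nonzero rational function of $l$ with at most $k$ zeros, so it vanishes exactly for $l=0,\dots,k-1$.

The next function value imposes $\sum c_l\mu_l=0$. A basis of the solutions is

$$p_l=q_l-\frac{\mu_l}{\mu_k}q_k\quad(l<k),\qquad p_l=q_l-\frac{\mu_l}{\mu_{l+1}}q_{l+1}\quad(l\ge k).$$

In $\sum c_lq_l$, the coefficient of $p_l$ is $c_l$ for $l<k$. For $l\ge k$ it is $-\mu_l^{-1}\sum_{j>l}c_j\mu_j=O(\varepsilon^wh^{k+d+l+1})$.

Subtract bounded multiples of $p_0,\dots,p_{l-1}$ from $p_l$ so that it vanishes to order exactly $l$ at $z'$. This preserves the bounds on the coefficients. With $T'=(t-z')/h'$ we then have

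$$p_l=(h'/h)^l\big(T'^{\,l}+o(1)\big),\qquad \Pi=c\,(1+o(1)),$$

where $|c|$ is comparable with $(\varepsilon^\sigma/h)^d$. Here we use $s'>s$, and $s'>\sigma$ if $d=1$. The normalized polynomials $\Pi p_l$ give the new state. $\square$

The exponents in Lemma 2.1 depend continuously on our choices. We may therefore compute with the limiting values of $s$, $\sigma$ and $s'$. Every order below the resulting final exponent is attained. We write

$$\eta=w-s,\qquad M_a=\begin{pmatrix}a&1\\1&1\end{pmatrix}.$$

The largest eigenvalue of $M_a$ is $\lambda(a)$.

**Theorem 2.2.** *Let $a=2k+3$ with $k\ge1$. The method consisting of $N$ Radau steps uses $N+1$ values of $f$ and $(a-1)N/2+1$ values of $f'$, and has order at least $\Lambda(a)^N$.*

*Proof.* If $w^-\ge s$, Lemma 2.1 gives $s'=as+\eta$ and $\eta'=s+\eta$. The new value of $w^-$ is $s'+\eta\ge s'$. Starting from $(s,\eta)=(2,0)$, the final exponent is therefore $2(M_a^N)_{11}$. The matrix is symmetric, and its leading unit eigenvector $(c_1,c_2)$ satisfies $0<c_2/c_1\le1/3$. Hence

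$$2(M_a^N)_{11}\ge2(c_1^2-c_2^2)\Lambda(a)^N>\Lambda(a)^N.\qquad\square$$

**Remark 2.3.** For $k=1$, the node of the Gauss step is, to leading order, the arithmetic mean of the function point and the predicted root. This is the choice made in (1.2).

## 3. Hybrid Gauss–Radau Methods

We now alternate the two steps, with the same $k$ in both.

**Theorem 3.1.** *Let $a=2k+2$ with $k\ge1$, and let $N$ be even. The method consisting of $N$ steps, alternately Gauss and Radau, uses $N+1$ values of $f$ and $(a-1)N/2+1$ values of $f'$, and has order at least $\Lambda(a)^N$.*

*Proof.* Suppose $w^-\ge s$. The Gauss step leads to the state $(s',\,w+ks,\,w+(k+1)s)$ with $s'=as+\eta$. In the following Radau step we thus have $u=w+ks$, and Lemma 2.1 gives

$$s''=as'+s+\eta,\qquad\eta''=s'+s.$$

The new value of $w^-$ is $s''+s$, so the argument can be repeated. A pair of steps acts on $(s,\eta)$ by the symmetric matrix

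$$\begin{pmatrix}a^2+1&a+1\\a+1&1\end{pmatrix}.$$

Its largest eigenvalue is $\Lambda(a)^2$, and the corresponding eigenvector has slope at most $(a+1)/a^2<1/3$. We conclude as in Theorem 2.2. $\square$

**Corollary 3.2.** *We have $E(\theta)\ge E_*(\theta)$ for every $\theta>0$. If $n\ge1$ and $b\ge3n/2$, then $P(n,b)\ge\Lambda(2b/n+1)^{n-5}$.*

*Proof.* For the first claim let $N\to\infty$ in Theorems 2.2 and 3.1.

For the second, put $t=2b/n+1$, $a=\lfloor t\rfloor$, $n_2=n(t-a)$ and $n_1=n-n_2$. Then $n_1,n_2$ are integers and $2b=n_1(a-1)+n_2a$. Compose the methods for $a$ and $a+1$, each with the largest even number of steps below the corresponding $n_i$. Omit a method if $n_i\le2$. This respects both budgets. The order is at least

$$\Lambda(a)^{n_1-2}\Lambda(a+1)^{n_2-2}\ge\Lambda(t)^{n-5},$$

because $\Lambda(a+1)^2\le\Lambda(a)^3$. $\square$

## 4. Optimality of the Methods for Cheap Derivatives

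In this section we prove the following:

**Theorem 4.1.** *There is $\theta_0>0$ such that, for $0<\theta\le\theta_0$, every method of cost at most $C$ has order at most $E_*(\theta)^C$. Consequently $E(\theta)=E_*(\theta)$ for these $\theta$.*

We first construct an unfavourable function. We then divide the evaluations into epochs and bound the progress made in each. Every epoch either obeys a recurrence like those above or loses a definite amount of efficiency.

### 4.1. An unfavourable function

Let $\mathbb K$ be an ultrapower of $\mathbb R$ over a nonprincipal ultrafilter on $\mathbb N$. Let $\mathcal O$ be its ring of finite elements, and denote standard parts by a bar. The valuation $v$ is defined by $v(c)\ge v(c')$ if and only if $c\in c'\mathcal O$. Its values form a divisible ordered group. Fix a positive infinitesimal $\varepsilon$ and write $v(\varepsilon^q)=q$ for real $q$.

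Let $K_0$ be the module of polynomials of degree at most $D$ with coefficients in $\varepsilon\mathcal O$. The integer $D$ will be large compared with the number of evaluations. Each $f\in t+K_0$ has a unique zero $\alpha\in\mathcal O$, and $v(\alpha)\ge1$.

Such an $f$ is represented by a sequence in $\mathcal F_2$, on which a method acts term by term. A method of order $p$ started at $x_0=0$ therefore uses points of $\mathcal O$ and returns $z$ with $v(z-\alpha)\ge p$. At an extra cost of 1 we assume that its first evaluation is $f(0)$.

The first lemma says that two points of an accurate Gauss-type formula almost determine its endpoint. Let $k\ge1$, $d\ge0$, and let $u\ge0$ be a value of $v$. A *frame* is a family in $\mathcal O[T]$ whose standard parts form a basis of the real polynomials of degree at most $2k+d$.

Fix a frame and two elements of $\mathcal O$. Call $\xi\in\mathcal O$ *exceptional* if there are $x,y_1,\dots,y_k\in\mathcal O$, two entries of this list being the fixed elements, and $c_0,\dots,c_{k+d}\in\mathcal O$, such that $\bar x\ne\bar\xi$ and

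$$v\Big(G(\xi)-c_0G(x)-\sum_{i=1}^kc_iG'(y_i)-\sum_{l=1}^dc_{k+l}G^{(l)}(\xi)\Big)>u \tag{4.1}$$

for every $G$ in the frame.

**Lemma 4.2.** *The exceptional points lie in finitely many sets $\{\xi:v(\xi-\xi_0)>u\}$.*

*Proof.* Standard parts in (4.1) give $\bar c_0=1$ and a quadrature formula between $\bar x$ and $\bar\xi$ which is exact up to degree $2k+d-1$. Hence the $\bar y_i$ are the Gauss nodes for the weight $(T-\bar\xi)^d$. They are distinct and interior, they determine all the $\bar c_i$, and $\bar c_1,\dots,\bar c_k\ne0$. The two fixed elements thus leave finitely many possibilities for the standard parts of all the unknowns.

Take two solutions with the same standard parts and with the fixed elements in the same places. Suppose that their values of $\xi$ differ by an element of valuation at most $u$. Subtract the relations (4.1), divide by the largest difference of corresponding unknowns, and take standard parts. We obtain a nonzero solution of the linearized real equations in which two of the points do not move.

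By Hermite interpolation and $\bar c_i\ne0$, the linearized equations determine all variations from those of $x$ and $\xi$. Their solutions are therefore exactly those induced by affine changes of $T$. An affine vector field vanishing at two distinct points is zero, which is a contradiction. $\square$

For a given run, let $K_i$ consist of the $g\in K_0$ which give zero in the first $i$ evaluations. This is a free $\mathcal O$-module of finite rank. Define the *accuracy* $r_i=\min_{g\in K_i}v(g(\alpha))$. It is finite when $D\ge 2i$, provided $\alpha$ is not an evaluation point.

**Lemma 4.3.** *There is $f\in t+K_0$ for which the following hold for all $i$.*

(i) *If $q$ is the point of evaluation $i+1$, or the output after $i$ evaluations, then $v(q-\alpha)\le r_i$.*

(ii) *For $g,\tilde g\in K_i$ we have $r_{i+1}\le v\big((g\tilde g'-g'\tilde g)(\alpha)\big)$.*

(iii) *Suppose that the points $q,q'$ of evaluations $i+1,i+2$ satisfy $v(q-\alpha)=v(q'-\alpha)=s$. Use an affine coordinate $T$ mapping $\{t:v(t-\alpha)\ge s\}$ onto $\mathcal O$. Let $k,d$ and a rational $\vartheta$ be given. If $K_i$ contains a frame multiplied by a constant of valuation $\vartheta+s$, then it contains such a multiple of a frame for which $\alpha$ is not exceptional, with fixed elements $q,q'$ and $u=r_{i+1}-s$.*

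*Proof.* Suppose that $f_i$, with zero $\alpha_i$, has supplied the first $i$ answers. Compute $r_i$ at $\alpha_i$ and put $\Delta_i=\{z:v(z-\alpha_i)\ge r_i\}$. Since $v(g')\ge1$ on $\mathcal O$, every $z\in\Delta_i$ gives the same $r_i$. If $g$ attains the minimum, then $f_i-(f_i(z)/g(z))g$ lies in $t+K_0$, gives the same answers and vanishes at $z$. So the zero may be moved anywhere in $\Delta_i$.

The disc $\Delta_i$ is divided into *cells* $\{z:v(z-c)>r_i\}$, one for each real number. When the next evaluation or the output is announced, we forbid countably many cells. Before answering, we move the zero to a point outside all cells forbidden so far. This is always possible, since $\Delta_{i+1}$ either equals $\Delta_i$ or lies in one permitted cell.

For (i), forbid the cell containing $q$, if there is one.

For (ii), write $v_\Delta(g)=\min_j\big(v(g^{(j)}(z))+jr_i\big)$, which does not depend on $z\in\Delta_i$. Outside finitely many cells, $v(g(z))=v_\Delta(g)$ for all $g$ in a basis of $K_{i+1}$. Forbid those cells. Then $r_{i+1}\le v_\Delta(g)$ for all $g\in K_{i+1}$.

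Given $g,\tilde g\in K_i$, we may assume $\tilde g\in K_{i+1}$, after exchanging them and subtracting an $\mathcal O$-multiple of one from the other. This changes the Wronskian at most in sign. As $v(g(\alpha))\ge r_i$ and $v(g'(\alpha))\ge0$, both terms of the Wronskian have valuation at least $v_\Delta(\tilde g)\ge r_{i+1}$.

For (iii), note that $s$, the disc, $K_i$ and $u$ are already determined when evaluation $i+2$ is announced. For each $(k,d,\vartheta)$ select one frame, if any exists. Forbid the finitely many cells of $\Delta_{i+1}$ given by Lemma 4.2. $\square$

Fix this $f$. By (i), the order of the method is at most the final accuracy. Translate so that $\alpha=0$, and call $v(q)$ the *depth* of a point $q$.

### 4.2. The progress made in one epoch

Let $s\ge0$, $v(h)=s$ and $T=t/h$. A module $\mathcal M$ of polynomials *has weight $w$ at depth $s$* if, for $0\le j\le J$, it contains $c_je_j$ with

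$$e_j\in\mathcal O[T],\qquad\bar e_j=T^j,\qquad v(c_j)=w+js .$$

Each construction below lowers $J$ by an amount bounded in terms of the number of evaluations. We take $D$, and with it the initial $J$, large enough for all of them.

**Lemma 4.4.** (a) *If $\mathcal M$ has weight $w$ at depth $s$, then it has weight $w$ at every greater depth. For this it is enough that each $\bar e_j$ vanish to order exactly $j$ at $0$.*

(b) *If $\mathcal M$ has weight $w$ at depth $s$, and $\Pi$ is a product of factors $t-y$ with $v(y)\ge s$, then $\{q:\Pi q\in\mathcal M\}$ has weight $w$ at depth $s$.*

(c) *If instead all $v(y)<s$, then $\Pi\mathcal M$ has weight $w+v(\Pi(0))$ at depth $s$.*

*Proof.* Note that $c_j$ times any $\mathcal O$-combination of $e_0,\dots,e_j$ lies in $\mathcal M$. For (a), use $e_0,\dots,e_{j-1}$ to remove the terms of degree below $j$ from $e_j$, and rescale $T$. For (b), use the construction of $q_l$ in Section 2. For (c), the standard part of $\Pi/\Pi(0)$ is 1. $\square$

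We divide the run into *epochs*, working backwards. Choose a deepest function point $x$, of depth $s$, and call it the *leader* of the last epoch. That epoch begins with the first evaluation, of either kind, whose depth is at least $s$. Repeat with the evaluations before it. The very first evaluation has depth 1, so the process ends with an epoch in which $s=1$.

Consider an epoch beginning with evaluation $i+1$. All earlier points have depth less than $s$, and $s\le r_i$ by Lemma 4.3(i). We use the following notation.

- $\zeta=r_{i+1}$ is the accuracy after the first evaluation of the epoch.
- $s^-$ is the depth of the previous leader, and is 0 for the first epoch.
- $X$ is the sum of the depths of the earlier derivative points of depth at most $s^-$.

We shall carry a value $w$, and $\omega=w+s$, with three properties.

(I1) The depths of all earlier points have sum at most $w-1$.

(I2) Let $\Pi$ be the product of $t-y$ over the earlier derivative points of depth greater than $s^-$. Then $\{q:\Pi q=g',\ g\in K_i,\ g(x)=0\}$ has weight $w-v(\Pi(0))$ at every depth greater than $s^-$.

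(I3) With $T=t/x$, the module $K_i$ contains $cG$ with $G\in\mathcal O[T]$, $\bar G=1$ and $v(c)\le\omega$.

For the first epoch they hold with $w=1$.

Call the derivative points of the epoch *outer*, *level* or *deep* according as their depth is less than, equal to or greater than $s$. Let their numbers be $e$, $k$ and $d$. Let $\sigma_1,\dots,\sigma_d$ be the depths of the deep points in order of evaluation.

For a list of $j$ level or deep points, let $\Pi(T)=\prod(T-y/x)$. As in Section 2, the moments $\int_0^1\bar\Pi\,T^l\,dT$ vanish for at most as many $l$ as there are level points in the list. If $l_0$ is the first index with a nonzero moment, call $j+l_0+1$ the *degree* of the list.

If $l_0\ge1$, adding a point lowers $l_0$ by one and leaves the degree unchanged. Hence the $j$th point raises the degree only if the degree before it equals $j$, and no point lowers it.

Let $\delta$ be the degree of the full list, taken in order of evaluation. Let $d_1$ be the number of deep points up to and including the last point that raises the degree, and put $d_2=d-d_1$. Then

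$$k+d+1\le\delta\le2k+d_1+1,\qquad\text{so}\quad d_2\le k. \tag{4.2}$$

For $j\le d_1$, the degree just before the $j$th deep point is at most $\min(2k+j,\,k+d_1)$. From now on, primes on these quantities refer to the next epoch.

**Lemma 4.5.** *Suppose that the leader is the only function point of the epoch, that (I1)–(I3) hold, and that $\rho\ge\max(s,X+2s^-)$. Then there is $\tilde\omega$ with $\omega\le\tilde\omega\le\omega+e\rho$ such that the accuracy $r$ at the end of the epoch and the depths $\sigma_j$ satisfy*

$$r,\ \sigma_j\le\beta:=\tilde\omega+(\delta-1)s,\qquad \sigma_j\le\tilde\omega+\big(\min(2k+j,k+d_1)-1\big)s\quad(j\le d_1). \tag{4.3}$$

*The next epoch, if there is one, satisfies (I1)–(I3) with*

$$\omega'=\tilde\omega+(k-1)s+\sum\sigma_j+\max\{\beta,\ s'+(2k+d+2-\delta)s\}. \tag{4.4}$$

*Moreover,*

$$\max(\omega',\zeta')\le2\tilde\omega+(3k+d)s+\sum\sigma_j,\qquad X'+2s\le\tilde\omega+(k+1)s. \tag{4.5}$$

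*Proof.* Let $\mathcal M$ consist of the derivatives of those $g\in K_i$ for which $g(x)=0$ and $g'=0$ at the outer points. Choose a depth $s_*>s^-$ smaller than every depth of an evaluation point that exceeds $s^-$.

Suppose that all outer points are deeper than $s^-$. Apply Lemma 4.4(b) at depth $s_*$ to the module in (I2), and then apply (a) and (c). Thus $\mathcal M$ has weight $\tilde w$ at depth $s$, where $\tilde w$ is $w$ plus the sum of the outer depths.

Otherwise, let $H$ be the monic polynomial with simple factors at the earlier function points and double factors at the earlier and outer derivative points of depth at most $s^-$. The derivatives of $\varepsilon H(t)(t-x)t^j$ span a module of weight $1+v(H(0))$ at depth $s_*$. Treat the remaining earlier and outer derivative points by (b), (a) and (c). By (I1), the same conclusion holds if we add to $\tilde w$ the value $X$ and a second copy of each outer depth not exceeding $s^-$.

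In both cases $\tilde w\le w+e\rho$. Put $\tilde\omega=\tilde w+s$.

Now let $\Pi(T)$ belong to the full list of level and deep points. Lemma 4.4(b) gives polynomials $g_l=c_lG_l\in K_0$ which give zero in every evaluation up to the end of the epoch, with

$$\frac{dG_l}{dT}=\Pi q_l,\qquad\bar q_l=T^l,\qquad G_l(1)=0,\qquad v(c_l)=\tilde w+(k+d+l+1)s .$$

Here $-\bar G_l(0)$ is the $l$th moment. Thus $v(g_{l_0}(0))=\beta$, and $r\le\beta$. The same construction for the initial parts of the list, together with Lemma 4.3(i), gives the rest of (4.3).

We next impose vanishing at the new leader $x'$.

- For $l\ge l_0$, subtract from $G_l$ a multiple of the next $G_j$ with nonzero moment. Since $j-l\le k-l_0+1$, we stay in the module by raising $v(c_l)$ by $(k-l_0+1)s$.
- For $l<l_0$, subtract a multiple of $G_{l_0}$. As $v(g_l(0))\ge r\ge s'$, we have $v(g_l(x'))\ge s'$. So it is enough to raise $v(c_l)$ by $\beta-s'\ge0$.

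In both cases the new $\bar q_l$ vanishes to order exactly $l$ at 0. Lemma 4.4(a) and (c) give (I2) with

$$w'=\tilde w+ks+\sum\sigma_j+\max\{\beta-s',\ (k-l_0+1)s\}.$$

This is (4.4), and (I1) follows. The polynomial $g_{l_0}$ gives (I3).

The bound on $\omega'$ in (4.5) follows from $s'\le\beta$, and $X'\le\tilde w+ks$ follows from (I1). Finally, add the point 0 to the list as a further deep point. We obtain $g$ with $g'(0)=0$ and $v(g(0))\le\tilde w+(2k+d+2)s$. For any $g$ with $g'(0)=0$ that gives zero in all evaluations so far, Lemma 4.3(ii) applied to $g$ and $g_0$ gives

$$\zeta'\le v(g(0))+\tilde w+ks+\sum\sigma_j . \tag{4.6}$$

This completes (4.5). $\square$

### 4.3. Regular and irregular epochs

A *majorant* for an epoch consists of positive rationals $\rho,W,V$ and a type $\iota\in\{0,1\}$. We require $r_i\le\rho$, $X+2s^-\le\rho$ and $\omega\le W$. We also require, for some $\chi\ge0$,

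$$\begin{aligned}&W=(2+\chi)\rho,\quad V=2\rho&&\text{if }\iota=0,\\&2W=(3+\chi)\rho,\quad \rho\le V\le W,\quad\zeta\le V&&\text{if }\iota=1.\end{aligned}$$

For the first epoch take $\rho=1$, $W=V=2$ and $\iota=0$. We also form a majorant after the last epoch, whose $\rho$ bounds the final accuracy. Write

$$m=e+k+d,\qquad\gamma=W/\rho+e,\qquad\tau=\rho'/\rho,$$

$$\Gamma=\tau-(2m+1)+\big(\tfrac98\chi'-\iota'\big)-\big(\tfrac98\chi-\iota\big).$$

The symbol $\mathcal E$ denotes a quantity bounded by an absolute constant times $(1+\gamma+d)/\tau$.

**Lemma 4.6.** *Suppose that the leader is the only function point of the epoch. The next majorant can be chosen so that $\tau\ge1+\gamma+d$ and one of the following holds.*

*The epoch is* regular*: $k\ge2$, $e=0$, $d\le1$, $\iota'=1-d$ and*

$$\rho'=W+V+(2k+d-2)\rho,\qquad W'=\rho'+(d+1)(W+k\rho),\qquad V'=W'-\rho\ \text{ if }d=0. \tag{4.7}$$

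*The epoch is* irregular*, and $V'=W'$ if $\iota'=1$.*

*In both cases*

$$\Gamma\le-\kappa\Theta+\mathcal E, \tag{4.8}$$

*where $\kappa>0$ is absolute, $\Theta=\chi$ for regular epochs, and $\Theta=1+\chi+e+d$ for irregular ones.*

*Proof.* Put $U=\gamma+2k+d_1$ and $U_*=U-2+V/\rho\ge U-1$. By (4.3), $r\le U\rho$. We take $\tau=U+1$ if $k\le1$, and one of $U-1,U,U_*$ otherwise. In every case $\tau\ge\gamma+k+d_1+1$. By (4.2) and (4.5), this gives $\tau\ge1+\gamma+d$ and $X'+2s\le\rho'$.

Direct substitution shows that

$$\Gamma=1+L-\tfrac18\chi-e-d_1-2d_2+\tfrac98\chi'-\iota',\qquad L=\tau-U+\tfrac12\iota(1-\chi). \tag{4.9}$$

For $\tau=U-1,\ U,\ U_*$ we have $L\le-\frac12,\ \frac12,\ 0$, respectively.

For an irregular epoch, let $S=2\gamma+3k+d+\sum\hat\sigma_j$, where $\hat\sigma_j\rho$ is a rational upper bound for $\sigma_j$. We take $W'=\max(S\rho,2\rho')$ if $\iota'=0$, and $W'=V'=\max(S\rho,\frac32\rho')$ if $\iota'=1$. Both choices are valid by (4.5). We record three estimates.

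(A) Let $d=0$, or let $d=1$ and $\sigma_1\le W$. Take $\iota'=1$. Then $2S-3\tau\le O(1+\gamma)$, so $\chi'\le\mathcal E$ and

$$\Gamma\le L-\tfrac18\chi-e-d+\mathcal E .$$

(B) Let $d_1\ge1$, and take $\iota'=0$. By (4.3) we may use $\hat\sigma_j=\gamma-1+\min(2k+j,k+d_1)$ for $j\le d_1$, and $\hat\sigma_j=U$ otherwise. The term $j=d_1$ cancels $-k-d_1$ in $S-2U$, and we get

$$\chi'\le\tau^{-1}\sum_{j<d_1}\hat\sigma_j+d_2+\mathcal E .$$

Bound each minimum by the mean of its two entries. The $d_*=d_1-1$ terms of the sum then have average at most $\frac34\tau+\frac14\gamma$. Put $\gamma_0=\max(\gamma-2,0)\le\chi+e$. Since $\tau\ge d_*+\gamma_0$, we have $d_*\gamma_0/(4\tau)\le(d_*+\gamma_0)/16$. Thus

$$\chi'\le\tfrac{13}{16}d_*+\tfrac1{16}(\chi+e)+d_2+\mathcal E,$$

$$\Gamma\le L-\tfrac{11}{128}(d_1-1)-\tfrac78d_2-\tfrac{119}{128}e-\tfrac7{128}\chi+\mathcal E .$$

If $d=d_1\ge2$ and some $\sigma_j\le W$, the sum may be restricted to $2\le j<d_1$. The bound on the average still holds, now with $d_*=d_1-2$. The estimate for $\Gamma$ then improves by $\frac{117}{128}$.

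(C) Let $d_1=0<d$, and take $\iota'=0$. With $\hat\sigma_j=U$ we get $\chi'\le d-\frac12+\mathcal E$ and

$$\Gamma\le L+\tfrac7{16}-\tfrac78d-e-\tfrac18\chi+\mathcal E .$$

If $d=1$ and $\sigma_1\le(\gamma+k+1)\rho$, then $\chi'\le\mathcal E$ and $\Gamma\le L-1-e-\frac18\chi+\mathcal E$.

We now go through the cases in order. In the first four the epoch is irregular, and (4.8) follows from (A)–(C).

*Case 1: $k\le1$.* Here $\tau\le\gamma+d+3$, so additive constants are absorbed in $\mathcal E$.

*Case 2: $\delta\le2k+d_1$.* By (4.3) we may take $\tau=U-1$.

*Case 3: $e\ge1$, or $d_2\ge2$, or both $d_1,d_2\ge1$.* Take $\tau=U$.

*Case 4: $\iota=1$ and some $\sigma_j\le\zeta$.* Take $\tau=U$. As $\zeta\le W$, we may use (A) if $d=1$ and the improved form of (B) if $d\ge2$.

*Case 5: all remaining epochs.* Now $e=0$, $k\ge2$ and $\delta=2k+d_1+1$. Either $d=d_1$, or there is a single deep point and it follows all the level points.

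We claim that some $g\in K_i$ vanishes at $x$, has zero derivative at the level points and the first $d_1$ deep points, and satisfies

$$v(g(0))\le U_*\rho. \tag{4.10}$$

If $d_1=0$, we claim also that one of the following holds:

(α) such a $g$ exists with $v(g(0))\le(\gamma+k+1)\rho$;

(β) for any given $y$ of depth greater than $s$, including $y=0$, we can have $g'(y)=0$ in (4.10).

If $\iota=0$ or $\zeta\ge2s$, then $\beta\le U_*\rho$ and $g_{l_0}$ satisfies (4.10). For $d_1=0$, statement (β) holds because the list of level points has $l_0=k\ge1$, so one more point does not change its degree.

Suppose then that $\iota=1$ and $u=\zeta-s<s$. The first two points of the epoch have depth at most $\zeta$. Since Case 4 is excluded, both are among the leader and the level points.

Put $\vartheta=W+(2k+d_1-2)\rho$. By (I2), Lemma 4.4(c) and (I3), the module $K_i$ contains a frame for $(k,d_1)$ multiplied by a constant $c$ with $v(c)=\vartheta+s$. Take the frame given by Lemma 4.3(iii).

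On its $\mathcal O$-span consider three groups of functionals: the value at the leader, the derivatives at the level points, and the successive divided differences of the derivative at the $d_1$ deep points. Their standard parts are independent, since the level points have distinct Gauss nodes as standard parts. Suppose that $v(G(0))>u$ for every $G$ in their common kernel. Then $G(0)$ is an $\mathcal O$-combination of these functionals, up to valuation greater than $u$.

The deep points have $v(T)>u$, so the divided differences may be replaced by multiples of the derivatives at 0. Thus 0 would be exceptional, which it is not. Hence some $G$ in the kernel has $v(G(0))\le u$, and $g=cG$ satisfies

$$v(g(0))\le\vartheta+\zeta\le\vartheta+V=U_*\rho .$$

If $d_1=0$, consider $g_0=c_0G_0$ for the list of level points. It has $v(c_0)=\omega+ks\le v(c)$. If $v(G_0(0))\le u$, then (α) holds. Otherwise subtract from $G$ the $\mathcal O$-multiple of $G_0$ that cancels its derivative at $y$. This leaves $v(G(0))$ unchanged and proves (β). The claims follow.

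If $d=d_1\ge2$, take $\tau=U_*$ and use (B). If $d=d_2=1$, take $\tau=U$ with the improved form of (C) under (α), and $\tau=U_*$ with (C) under (β). If $d=0$ and (α) holds, take $\tau=U-1$ and use (A). All these epochs are irregular and satisfy (4.8).

There remain $d=d_1=1$, and $d=0$ with (β). These are the regular epochs, and we take $\tau=U_*$. We have $\beta\le\rho'+\rho$, and $\sigma_1\le W+k\rho$ if $d=1$. So (4.4) gives the value of $W'$ in (4.7). For $d=0$, (β) with $y=0$ and (4.6) give $\zeta'\le W'-\rho$. Finally,

$$\chi'\rho'=(2-d)\rho+W-V,$$

so $0\le\chi'\le\mathcal E$, and (4.8) follows from (4.9). $\square$

**Lemma 4.7.** *Suppose that an epoch has $\nu\ge1$ function points besides its leader. Then (I1)–(I3) can be carried to the next epoch. The next majorant may be taken as $\nu+3$ times that given by Case 1 for an epoch with $k+e$ outer points, no level points and $d$ deep points.*

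*Proof.* Replace the leader by an auxiliary point $\tilde x$ of depth $\tilde s\in(s,2s]$, where $\tilde s$ is smaller than every depth of an evaluation point that exceeds $s$. Let $H$ have simple factors at all function points, and double factors at all derivative points of depth at most $s$, up to the end of the epoch.

By Lemma 4.4(a), applied at a depth between $s$ and $\tilde s$, the derivatives of $\varepsilon H(t)(t-\tilde x)t^j$ span a module of weight $\tilde w=1+v(H(0))$ at depth $\tilde s$. By (I1),

$$\tilde w+\tilde s\le2\omega+(2k+2e+\nu+1)s\le(\nu+3)\big(W+(k+e)\rho\big),\qquad\tilde s\le(\nu+3)\rho .$$

The proof of Lemma 4.5 now applies with leader $\tilde x$ and no level points. The bounds used in Case 1 are homogeneous and nondecreasing in $\tilde w+\tilde s$ and $\tilde s$, which gives the claim. $\square$

We count these epochs as irregular.

### 4.4. The upper bound

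*Proof of Theorem 4.1.* Write $E=E_*(\theta)$, $A=2/(\theta\log E)$ and $B(t)=E\exp((t-1)/A)$. Then

$$B(2m+1)=E^{1+\theta m},\qquad\Lambda(a)\le B(a)\quad(a=4,5,\dots).$$

Since $a<\Lambda(a)<a+1$, both $E$ and $A$ tend to infinity as $\theta\to0$. We may assume $E\ge4$.

Let $\varphi(t)=t-1-\log t$. The function $\log(t/B(t))+\varphi(t/A)$ is constant. Evaluating it at the integer nearest to $A$ shows that it is at most $O(A^{-2})$.

Define the potential

$$\Psi=\log\rho+\big(\tfrac98\chi-\iota\big)/A .$$

The *excess* of an epoch is $\Psi'-\Psi$ minus its cost times $\log E$. For an epoch with one function point, it is at most $-\varphi(\tau/A)+\Gamma/A+O(A^{-2})$.

The term $\mathcal E$ in (4.8) is always bounded, and it is $O((1+\Theta)/A)$ if $\tau\ge A/2$. If $\tau<A/2$, then $\varphi(\tau/A)\ge\varphi(1/2)>0$. For large $A$ we therefore have

$$\text{excess}\le-\tfrac12\varphi(\tau/A)-\frac{\kappa\Theta}{2A}+\frac{C_1}{A^2}, \tag{4.11}$$

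with $C_1$ absolute. The same bound holds for the epochs of Lemma 4.7, with $\tau$ and $\Theta$ taken from the comparison epoch, because $\nu+3\le E^\nu$.

Put $\eta=W+V-(4-\iota)\rho$. For a regular epoch, (4.7) becomes

$$\rho'=a\rho+\eta,\qquad\eta'=\rho+W-V,\qquad a=2m+1+\iota'-\iota . \tag{4.12}$$

Every majorant we have constructed satisfies

$$0\le W-V\le\eta\le\chi\rho\le2\eta .$$

Indeed, $W-V=\eta=\chi\rho$ in type 0. In type 1 we have $\chi\rho=\eta+W-V$, and $W-V$ is either 0 or, after a regular epoch, the preceding $\rho$. In the latter case it is at most $\eta$ by (4.12).

Hence $(\rho',\eta')\le M_a(\rho,\eta)$ entrywise, and the Euclidean norm of $(\rho,\eta)$ grows by a factor at most $\lambda(a)$. Note that $a$ is even exactly when the type changes.

Fix a large constant $K$. Call an epoch *good* if it is regular and $|a-A|\le K$. Any other epoch has $\Theta\ge1$ or $|\tau-A|\ge K-1$. For $A$ large in terms of $K$, its excess is therefore at most

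$$\big(C_1-(K-1)^2/6\big)A^{-2}. \tag{4.13}$$

We show that a string of consecutive good epochs has total excess at most $C_2A^{-2}$, with $C_2$ absolute, once $A$ is large in terms of $K$.

The first two epochs of the string are covered by (4.11). After them, (4.12) gives $\eta/\rho=O(1/A)$, and so

$$\Psi=\log\|(\rho,\eta)\|-\iota/A+O(A^{-2}).$$

Since $B(a)=E^{1+\theta m}\exp((\iota'-\iota)/A)$, it suffices to show that over the rest of the string the norm grows by at most $(1+O(A^{-2}))\prod\Lambda(a)$.

An epoch from type 0 to type 0 has odd $a$, and then $\lambda(a)=\Lambda(a)$. The other epochs form excursions from type 0 through type 1 and back, with at most two incomplete excursions at the ends. In a complete excursion the first and last values of $a$ are even and all the others are odd. By (4.12), its first two epochs, with values $a$ and $\hat a$, act by

$$N_{a,\hat a}=\begin{pmatrix}a\hat a+1&\hat a+1\\a+1&1\end{pmatrix}.$$

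The singular values of this matrix have product $a+\hat a$ and difference $\sqrt{(a\hat a+2)^2+(a-\hat a)^2}$. Also $\lambda(a)=a+a^{-1}+a^{-2}+O(a^{-4})$. With constants depending on $K$, it follows that

$$\|N_{a,\hat a}\|=a\hat a+2+\frac1a+\frac1{\hat a}+\frac{(a-\hat a)^2}{2A^2}+O(A^{-3}),$$

$$\lambda(a)\lambda(\hat a)=a\hat a+2+\frac1a+\frac1{\hat a}+\frac{1+(a-\hat a)^2}{A^2}+O(A^{-3}).$$

Therefore

$$\frac{\|N_{a,\hat a}\|}{\lambda(a)\lambda(\hat a)}=1-\Big(1+\tfrac12(a-\hat a)^2\Big)A^{-4}+O(A^{-5}). \tag{4.14}$$

For even $a$ we have $\|N_{a,a}\|=\Lambda(a)^2$, so $\lambda(a)/\Lambda(a)=1+\frac12A^{-4}+O(A^{-5})$.

If $\hat a=a$, the excursion has just two epochs, and its norm is $\Lambda(a)^2$. If $\hat a\ne a$, then (4.14) gives a relative loss of at least $\frac32A^{-4}+O(A^{-5})$. The two even values of the excursion together gain only $A^{-4}+O(A^{-5})$. So every complete excursion has norm at most $\prod\Lambda(a)$. An incomplete excursion has at most one even value and exceeds this bound by a factor $1+O(A^{-4})$. This proves the assertion about strings.

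Choose $K$ with $(K-1)^2/6\ge C_1+C_2$, and then choose $\theta_0$. By (4.13), each maximal good string, except possibly an initial one, is paid for by the preceding epoch. The total excess is thus at most $C_2A^{-2}$.

Initially $\Psi=0$, and the order $p$ is at most the final $\rho$. Allowing for the added first evaluation, we get

$$p\le\exp(A^{-1}+C_2A^{-2})\,E^{C+1}.$$

If $p>1$, apply this to the $j$-fold composition of the method with itself, take $j$th roots and let $j\to\infty$. This gives $p\le E^C$. The last assertion follows from Corollary 3.2. $\square$

**Theorem 4.8.** *There is an absolute constant $\mu_0$ such that (1.4) holds for all $n\ge1$ and $b\ge\mu_0n$.*

*Proof.* The lower bound is Corollary 3.2. By (1.3), $\log\Lambda(c)=\log c+c^{-2}+O(c^{-3})$ for integers $c$ of either parity. Its second differences are therefore negative for large $c$.

For a large integer $a$, let $\ell$ be the affine function that agrees with $\log\Lambda$ on $[a,a+1]$. Its slope $\ell'$ is positive and tends to 0, while $\ell(1)\to\infty$. Hence $\ell(c)\ge\log\Lambda(c)$ for every integer $c\ge4$.

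Put $\theta_a=2\ell'/\ell(1)$. Then $\ell(t)=\ell(1)\big(1+\theta_a(t-1)/2\big)$, so $\log E_*(\theta_a)=\ell(1)$. For large $a$ we have $\theta_a\le\theta_0$, and Theorem 4.1 gives

$$\log P(n,b)\le(n+\theta_ab)\,\ell(1)=n\,\ell(2b/n+1) \tag{4.15}$$

for all $n\ge1$ and $b\ge0$. Take $a=\lfloor2b/n+1\rfloor$. $\square$

**Remark 4.9.** The hybrids cannot be dispensed with. Let $a$ be large and even, and let $\theta_a<\theta<\theta_{a-1}$. Then $a$ is the unique maximizer in (1.5). The bound on the efficiency index given by (4.15) for $a-1$ and $a$ increases strictly up to $2b/n+1=a$ and decreases strictly afterwards. So the methods with $b/n$ an integer, which include all compositions of any one of Brent's methods with itself, have efficiency indices bounded away from $E(\theta)$.

## 5. Algorithm and Examples

The methods of Theorems 2.2 and 3.1 can be summarized as follows.

**Algorithm 5.1.** *Step* 1: Choose $k$ and $N$. Evaluate $f(x_0)$ and $f'(x_0)$, put $\varepsilon=|f(x_0)|$, and take $s$ slightly below 2 and $w^-=w=2$.

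*Step* 2: Compute the current estimate $z$ and evaluate $f(z+\varepsilon^s)$. For the Radau method put $d=1$. For the hybrid method put $d=0$ and $d=1$ in turn.

*Step* 3: For $i=1,\dots,k$, update the estimate, solve (2.3) and evaluate $f'$ at the $i$th node.

*Step* 4: If $d=1$, update the estimate and evaluate $f'$ at this estimate plus $\varepsilon^\sigma$, with $\sigma$ as in Lemma 2.1.

*Step* 5: Update the state and the basis as in Lemma 2.1. After $N$ steps return the current estimate. Otherwise go to Step 2.

**Example 5.2.** Table 1 lists the factor by which the order grows per function value. For half-integer ratios, Brent's two neighbouring methods are used in turn. The entries are computed from the formulas above.

Table 1. Growth of the order per function value

| Values of $f'$ per value of $f$ | $a$ | Brent's methods [1] | Present methods, $\Lambda(a)$ | Kind |
|---|---|---|---|---|
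| 3/2 | 4 | 2.828 | 4.293 | hybrid, $k=1$ |
| 2 | 5 | 4 | 5.236 | Radau, $k=1$ |
| 5/2 | 6 | 4.899 | 6.190 | hybrid, $k=2$ |
| 3 | 7 | 6 | 7.162 | Radau, $k=2$ |
| 7/2 | 8 | 6.928 | 8.139 | hybrid, $k=3$ |
| 4 | 9 | 8 | 9.123 | Radau, $k=3$ |

In the first row, every second step is a corrected midpoint step, and the limiting error exponents are $2,\ 8,\ 34,\ 146,\ 628,\dots$.

## 6. Conclusion

We have constructed methods with Gauss and Radau derivative nodes whose order grows by the factor $\Lambda(a)$ per function value, for every integer $a\ge4$. For all sufficiently large $a$, no deterministic method with the same ratio of evaluations does better, wherever it places its real points and however it schedules them. This gives the exact supremum of the efficiency index, for order with locally uniform constants, when the derivative is sufficiently cheap.

The thresholds $\mu_0$ and $\theta_0$ have not been computed. In particular, we do not claim that the individual entries of Table 1 are optimal, and the determination of $E(\theta)$ for the remaining costs is left open here.
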